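# STRONG APPROXIMATION OF STATISTICAL ESTIMATORS AND OF SOLUTIONS OF NONSMOOTH STOCHASTIC OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

The solutions of a sampled optimization problem are approximated, for all sample sizes $\nu$ at once, by a function of a single Brownian motion. We assume i.i.d. observations and a strongly regular local minimizer over a closed set. The integrand is uniformly Lipschitz, and its subgradients satisfy Huber's oscillation condition and have nonsingular covariance. Up to logarithms, the almost sure error is then of order $\nu^{-5/6}$. It is of order $\nu^{-7/8}$ if the integrand is convex, or is a difference of uniformly Lipschitz convex functions. Linearization gives only $\nu^{-3/4}$. Neither new exponent can be improved, and the second is exact for the sample median.

## INTRODUCTION

Theorem 4.8 of Dupačová and Wets (1987) gives conditions for the asymptotic normality of the solutions $x^\nu$ of constrained, nondifferentiable sample problems. We strengthen its conclusion to an almost sure Gaussian approximation of the whole sequence $\{x^\nu\}$, and we determine the best exponents in the error.

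The result does not cover every case of their theorem. We require empirical measures, a Lipschitz constant that does not depend on the observation, a nonsingular covariance matrix, and the oscillation and regularity conditions of Section 1. Section 2 contains the construction, Section 3 the lower bounds, and Section 4 the extension to Lagrange multipliers.

## 1 ALMOST SURE ASYMPTOTICS, CONVERGENCE RATES

The limit laws of Huber (1967) and of Dupačová and Wets (1987) were extended to active constraints and nonnormal limits by Shapiro (1989) and by King and Rockafellar (1993). Later developments include Duchi and Ruan (2021), Davis, Drusvyatskiy and Jiang (2024), and Brunel (2025). Error bounds for one sample size at a time are given by Portnoy (2012) for regression quantiles and by Shao and Zhang (2022) for smoother criteria.

To approximate the entire sequence, one usually replaces $x^\nu$ by an average of gradients, as in Bahadur (1966), Niemiro (1992) and He and Shao (1996). One then applies the theorem of Komlós, Major and Tusnády (1975) or a vector version of it. For criteria with kinks this leaves an error $\nu^{-3/4}$, up to logarithms, which is the best earlier rate known to us. Kiefer (1967) showed that the linearization error of a quantile has exactly this exponent. The same exponent occurs when quantiles of all levels are approximated by a Kiefer process (Csörgő and Révész (1978)), and Deheuvels (1998) proved that there it cannot be improved.

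Under the assumptions below we go further in three respects:

(i) the exponent $3/4$ is replaced by $5/6$, and by $7/8$ for convex integrands;

(ii) both exponents are shown to be best possible;

(iii) the constraints may be active, and the expected objective need not be twice differentiable.

Let $f(x,\xi)=f_0(x,\xi)+\Psi_S(x)$, where $\Psi_S$ is the indicator function of a closed set $S\subset R^n$, and let $x^*\in S$. We write $\partial f_0$ for the subdifferential of Clarke (1983) with respect to $x$, and $\partial\Psi_S$ for the limiting normal cone. Clarke's normal cone may be used instead throughout. Open balls are denoted by $B(x,d)$.

**ASSUMPTION 1.1** *The function $f_0$ is finite and measurable in $\xi$, and $f_0(x^*,\cdot)$ is $P$-summable. There are an open ball $V$ centered at $x^*$ and a constant $K$ such that every $f_0(\cdot,\xi)$ is $K$-Lipschitz on $V$, and*
$$\omega(x,d,\xi):=\operatorname{diam}\bigcup_{x'\in V\cap B(x,d)}\partial f_0(x',\xi)$$
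*satisfies*
$$E\,\omega(x,d,\xi)\le Kd\qquad(x\in V,\ d>0).\tag{1.1}$$

Inequality (1.1) is Huber's oscillation condition; compare Assumption A.2(i) of Dupačová and Wets (1987). Both $\omega$ and the support function of $\partial f_0$ can be computed from countably many difference quotients. Thus $\omega$ is measurable and $\partial f_0$ has a jointly measurable selection $g$. Letting $d\downarrow0$ shows that, for each $x$, the set $\partial f_0(x,\xi)$ is almost surely a singleton. By dominated convergence and (1.1),
$$G(x):=Eg(x,\xi)=\nabla Ef_0(x),$$
and $G$ is Lipschitz on $V$.

**ASSUMPTION 1.2** Statistical Information. *The observations $\xi_1,\xi_2,\dots$ are independent with law $P$, and $\Sigma:=\operatorname{cov}g(x^*,\xi)$ is nonsingular.*

**ASSUMPTION 1.3** Strong Regularity. *The point $x^*$ is a local minimizer of $Ef$. It has a neighborhood in which, for every $v$ near $0$, the inclusion*
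$$v\in G(x)+\partial\Psi_S(x)$$
*has exactly one solution $\sigma(v)$. The map $\sigma$ is Lipschitz.*

The last assumption is needed only for the faster rate.

**ASSUMPTION 1.4** *On $V$ we have $f_0=f_+-f_-$, where $f_+$ and $f_-$ are measurable in $\xi$, and convex and $K$-Lipschitz in $x$.*

Assumption 1.3 holds at a minimizer if $S$ is convex and $Ef_0$ is strongly convex near $x^*$. It also holds when $Ef_0$ and the constraint functions are $C^2$, the active gradients are linearly independent, and the strong second order sufficient condition is satisfied; see Robinson (1980). Strict complementarity is not needed.

Assumptions 1.1 and 1.4 hold for summable criteria $\ell(b-a\cdot x)$ if $\ell$ is Lipschitz, $\ell'$ has bounded variation, $a$ is bounded, and $b$ has a uniformly bounded density given $a$. This includes $L_1$ and quantile regression. They also hold for summable recourse costs $c\cdot x+\max_k p_k\cdot(b-Ax)$ with finitely many distinct fixed vectors $p_k$, if $A$ is bounded and each $(p_k-p_{k'})\cdot b$, $k\ne k'$, has a uniformly bounded density given $A$.

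We call $x^\nu$ *stationary* if there is a vector $v_S^\nu$ with
$$v_S^\nu\in\partial\Psi_S(x^\nu),\qquad -v_S^\nu\in\frac1\nu\sum_{i\le\nu}\partial f_0(x^\nu,\xi_i),$$
and we then put $v^\nu=G(x^\nu)+v_S^\nu$. Every local minimizer of the sample problem in $V$ is stationary.

Since $x^*$ is an isolated stationary point of $Ef$, it is the only minimizer on a small closed ball around it. By the uniform law of large numbers, the sample minimizers on this ball converge to $x^*$ and are eventually stationary. Also, for small $v$, the minimizers of $Ef(x)-v\cdot x$ on this ball are interior, and hence equal $\sigma(v)$. Therefore $\sigma$ is the gradient of the convex function $v\mapsto\max_x\{v\cdot x-Ef(x)\}$, the maximum being taken over the ball.

We fix a closed ball $B_0$ centered at $0$ on which this is true and for which $\sigma(B_0)\subset V$. We extend $\sigma$ to $R^n$ by composing it with the projection on $B_0$.

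**THEOREM 1.5** *Suppose Assumptions 1.1–1.3 hold. Put $\kappa=1/8$ if Assumption 1.4 holds, and $\kappa=1/6$ otherwise. There are a constant $c$ and, on an extension of the probability space, a Brownian motion $W$ with $\operatorname{cov}W(1)=\Sigma$, with the following property. Almost surely, every sequence $x^\nu\to x^*$ that is stationary for all large $\nu$ satisfies*
$$\nu v^\nu=W(\nu)+O(\nu^\kappa\log^c\nu),\tag{1.2}$$
$$x^\nu=\sigma\big(W(\nu)/\nu\big)+O(\nu^{\kappa-1}\log^c\nu).\tag{1.3}$$

**COROLLARY 1.6** *In the setting of Theorem 1.5, let the $x^\nu$ be measurable. If $\sigma$ has a directional derivative $\sigma'$ at $0$, then $\sqrt\nu(x^\nu-x^*)$ converges in distribution to $\sigma'(W(1))$.*

*In particular, if $x^*\in\operatorname{int}S$ and $Ef_0$ is $C^2$ with nonsingular Hessian $H$ at $x^*$, the limit is $N(0,H^{-1}\Sigma H^{-1})$. If the Hessian is also Lipschitz near $x^*$, then*
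$$\nu(x^\nu-x^*)=H^{-1}W(\nu)+O(\nu^\kappa\log^c\nu)\quad a.s.$$

PROOF Use (1.3) and the fact that $W(\nu)/\sqrt\nu$ has the law of $W(1)$. For the last assertion, use $\sigma(v)=x^*+H^{-1}v+O(|v|^2)$ and the law of the iterated logarithm. □

The limit laws in the corollary are the known ones. The almost sure rate is the new assertion.

## 2 CONSTRUCTION OF THE BROWNIAN MOTION

We write $\nu v^\nu$ as a random walk plus a remainder, which can be as large as $\nu^{1/4}$. We then remove the remainder one time scale after another. The cost of each removal is governed by the conditional mean of the removed part given the path. This mean is small because the path reveals little about any one observation.

Several ingredients are borrowed. Dyadic time scales go back to Komlós, Major and Tusnády (1975). Bounding a transport cost by a velocity is standard; see Otto and Villani (2000). Lemma 2.3 uses the moment argument of Khas'minskii (1959), and Lemma 2.4 uses exchangeable pairs in the sense of Stein (1986). That a centered Bahadur remainder should affect a distribution only to second order is pointed out by Portnoy (2012), on the basis of a result of Knight.

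We use three published results.

**(Z)** Let $k$ i.i.d. centered vectors in $R^n$ have identity covariance and norm at most $b$. They can be coupled with independent standard normal vectors so that the largest difference $\Delta$ between the partial sums satisfies $E\exp(\Delta/C)\le Ck^C$, with $C=C(n,b)$. See Zaitsev (1998).

**(K)** For two laws with finite means on a finite-dimensional normed space, the least value of $E\|X-Y\|$ over all couplings equals the supremum of $EF(X)-EF(Y)$ over 1-Lipschitz $F$. See Villani (2003), Theorem 1.14. By mollification, smooth $F$ suffice.

**(T)** A coupling of two laws on Polish spaces can be realized with a given random element as its first member. The second member is then a function of the first and of an independent uniform variable. See Kallenberg (2002), Theorem 6.10.

*Block $j$* consists of the integers $T<t\le2T$, where $T=2^j$. The letter $C$ denotes constants that depend only on the problem. We write $a\lesssim b$ for $a\le C(\log T)^Cb$, and $\tilde O(b)$ for a quantity whose norm is $\lesssim b$.

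A statement holds *typically* if, for every $p$, it fails with probability at most $C_pT^{-p}$. All constants are uniform in the indices and parameters introduced below, and those in $\lesssim$ do not depend on $p$. Polynomially many typical statements hold typically together. By the Borel–Cantelli lemma, they hold almost surely for all large $j$. A nonnegative variable that is bounded by $CT$ and is typically $\lesssim b$, with $b\ge1$, has mean $\lesssim b$.

### Separating a Gaussian noise

Put $h(x,\xi)=G(x)-g(x,\xi)$ and $M_\nu=\sum_{i\le\nu}h(x^*,\xi_i)$. Let $t=\lfloor\nu/5\rfloor$ lie in block $j$. By Lemma A.1(a) of the Appendix, the choice of subgradients changes their sum by $\tilde O(1)$. Lemma A.1(b) and Hoeffding's inequality then give $|v^\nu|\lesssim T^{-1/2}$. So there is a constant $c_0$ such that almost surely, for every sequence in Theorem 1.5 and all large $\nu$,
$$\nu v^\nu=\sum_{i\le\nu}h(x^\nu,\xi_i)+\tilde O(1),\qquad x^\nu=\sigma(v^\nu),\qquad|x^\nu-x^*|<d_j:=j^{c_0}2^{-j/2}.\tag{2.1}$$

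For $t$ in block $j$, *group $t$* consists of $\xi_{5t-4},\dots,\xi_{5t}$. Call a member $\xi$ *quiet* if $\omega(x^*,d_j,\xi)\le T^{-1/4}$. By (1.1), the probability that it is not quiet is $\lesssim T^{-1/4}$. Let $P_j^\circ$ be $P$ conditioned on being quiet.

Let $\xi_t^\circ$ be the first quiet member of the group, and $\eta_t$ the list of the other members. If no member is quiet, let $\eta_t$ list all five, and draw $\xi_t^\circ$ independently from $P_j^\circ$. Conditioning on the position of the first quiet member shows that $\xi_t^\circ$ has law $P_j^\circ$ and is independent of $\eta_t$.

We use only the groups $t>T_0=2^{j_0}$. We take $j_0$ so large that, for $j\ge j_0$, the $d_j$ decrease, $P_j^\circ\le2P$, and the covariance of $h(x^*,\cdot)$ under $P_j^\circ$ is at least $\Sigma/2$. One more requirement on $j_0$ appears in Lemma 2.5.

Let $H_t(x)$ and $H_t^\circ(x)$ be obtained by subtracting the means from
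$$\tfrac15\sum_{\xi\in\eta_t}h(x,\xi)\qquad\text{and}\qquad\tfrac15h(x,\xi_t^\circ).$$
Apply (Z), after standardization, and (T) to the vectors $H_t^\circ(x^*)$ in each block. This gives independent vectors $\Gamma_t\sim N(0,\Sigma_t)$, independent of the sequence $(\eta_t)$, with $C^{-1}I\le\Sigma_t\le CI$ and
$$\sum_{T_0<i\le t}\big(H_i^\circ(x^*)-\Gamma_i\big)=\tilde O(1)\quad a.s.\tag{2.2}$$
Define
$$\alpha_t=H_t(x^*),\qquad\rho_t=H_t-\alpha_t,\qquad Z_t=\alpha_t+\Gamma_t,$$
$$Y_t=\sum_{T_0<i\le t}Z_i,\qquad R_t=\sum_{T_0<i\le t}\rho_i,\qquad\bar x_t=\sigma(Y_t/t).$$
Both $\alpha_t$ and $\rho_t$ are bounded, centered and determined by $\eta_t$, and $\rho_t(x^*)=0$. By (1.1), $\rho_t$ is the sum of $-\frac15\sum_{\xi\in\eta_t}g(\cdot,\xi)$ and a $C$-Lipschitz function. Hence Lemma A.1 applies to the $\rho_t$, with
$$\Omega_t(x,d)=\sum_{\xi\in\eta_t}\omega(x,d,\xi)+C\min(d,1).$$
The $Z_t$ are uniformly sub-Gaussian. So typically, for all $T_0\le t,t'\le2T$ and $x,x'\in V$,
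$$\begin{aligned}|Y_t-Y_{t'}|&\lesssim|t-t'|^{1/2},\\|R_t(x)-R_t(x')|&\lesssim1+(t|x-x'|)^{1/2},\\|R_t(x)-R_{t'}(x)|&\lesssim1+(|t-t'|\,|x-x^*|)^{1/2}.\end{aligned}\tag{2.3}$$
The constants here do not depend on $j_0$.

**LEMMA 2.1** *Almost surely $5Y_t=M_{5t}+\tilde O(1)$. Moreover, almost surely, every sequence in Theorem 1.5 satisfies*
$$tv^\nu=Y_t+R_t(\bar x_t)+\tilde O(T^{1/8}),\qquad t=\lfloor\nu/5\rfloor.$$

PROOF Let $I_t$ be the indicator that group $t$ has no quiet member. The average of $h(x,\cdot)$ over the group differs from $H_t(x)+H_t^\circ(x)$ by at most $C(I_t+EI_t)$. Since $EI_t\lesssim T^{-5/4}$, these errors are almost surely summable. With (2.2), this proves the first assertion.

The oscillation of $H_t^\circ$ on $B(x^*,d_j)$ is at most $CT^{-1/4}$. By Lemma A.1(c), the partial sums of $H_t^\circ(x)-H_t^\circ(x^*)$ within block $j$ are typically $\tilde O(T^{1/8})$, uniformly on this ball. Adding over the blocks and using (2.1), we obtain
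$$tv^\nu=Y_t+R_t(x^\nu)+\tilde O(T^{1/8}).$$
By (2.1) and (2.3), $|R_t(x^\nu)|\lesssim T^{1/4}$. Hence $|x^\nu-\bar x_t|\lesssim T^{-3/4}$, and (2.3) gives $|R_t(x^\nu)-R_t(\bar x_t)|\lesssim T^{1/8}$. □

### A family of intermediate processes

Put $(\gamma,\theta)=(1/2,1/2)$ under Assumption 1.4, and $(\gamma,\theta)=(1,1/3)$ otherwise. In both cases
$$\kappa=\theta\gamma/2=(1-\theta)/4.\tag{2.4}$$
Let $l_j=\lfloor\theta j\rfloor$. The grid of level $l\ge0$ divides block $j$ into $N=2^{\min(l,l_j)}$ equal cells. We write
$$m=T/N,\qquad r=\sqrt m,\qquad\delta=r/T.$$
Then $T^{1/4}\le r\le T^{1/2}$. From one block to the next, $m$ stays the same or doubles.

Fix a smooth probability density $\chi$ supported in the unit ball. For bounded measurable $\phi:V\to R^n$, put
$$\phi^\delta(v)=\iint\phi\big(\sigma(v+\delta a)+\delta b\big)\chi(a)\chi(b)\,da\,db.$$
We take $j_0$ large enough for this to be defined. The function $\phi^\delta$ is smooth, and $\phi^\delta(v)$ is an average of values of $\phi$ on $B(\sigma(v),C\delta)$. Its Jacobian at $v$ is bounded by $C/\delta$ times the oscillation of $\phi$ on that ball.

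Consequently, by (2.3), there is a constant $c_1$ such that for a cell $(\tau,\tau+m]$ in block $j$, typically
$$\sup_v\|\nabla R_\tau^\delta(v)\|\le c_1j^{c_1}Tr^{-1/2}.\tag{2.5}$$
Put $\hat R_\tau^\delta=R_\tau^\delta$ if (2.5) holds. Otherwise put $\hat R_\tau^\delta=0$ and call the term *discarded*.

For a path $z$ with $z_{T_0}=0$, define $U^l(z)$ at the grid points by
$$U^l_{T_0}(z)=0,\qquad U^l_{\tau+m}(z)=\hat R_\tau^\delta(z_\tau/\tau),$$
and interpolate linearly in time. Put $U^{-1}=0$. Because of the delay by one cell, $U_t^l(z)$ depends only on the $z_i$ and $\eta_i$ with $i<t$.

For $t$ in block $j$, each of $U_t^l$ and (if $l\ge1$) $U_t^{l-1}$ is a convex combination of two terms. Their smoothing radii are comparable to $\delta$, and their times satisfy
$$\max(T_0,\,T/2,\,t-4m)\le\tau\le t.\tag{2.6}$$
Here $m$ and $\delta$ refer to level $l$, and the initial value $0$ counts as a term with $\tau=T_0$.

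Fix $l\ge0$ and $s\in[0,1]$. Define $X=X^{l,s}$ recursively, and then $\Theta$, by
$$X=Y+U(X),\qquad U=(1-s)U^{l-1}+sU^l,\qquad\Theta=U^l(X)-U^{l-1}(X).\tag{2.7}$$
Thus $X^{0,0}=Y$ and $X^{l,1}=X^{l+1,0}$.

**LEMMA 2.2** *Typically, for all $t$ in block $j$ and all $\tau$ satisfying (2.6),*
$$|X_\tau/\tau-Y_t/t|\lesssim\delta,\qquad|Y_t/t|\lesssim T^{-1/2},\tag{2.8}$$
$$|U_t^k(X)-R_t(\bar x_t)|\lesssim\sqrt r\qquad(k=l-1,\ l).\tag{2.9}$$

PROOF Suppose (2.3) holds. Since $V$ is bounded, $|X_\tau|\lesssim\sqrt T$ for all $\tau\le2T$. Every term in $U_t(X)$, $t\le2T$, is therefore zero or an average of values $R_\tau(x)$ with $\tau|x-x^*|\lesssim\sqrt T$. A second use of (2.3) gives $|X_t-Y_t|\lesssim T^{1/4}\le r$. Now (2.8) follows from $|Y_\tau-Y_t|\lesssim r$ and $mT^{-3/2}\le\delta$.

Typically no term in blocks $j-1$ and $j$ is discarded. By (2.8), each term of $U_t^k(X)$ is then an average of values $R_\tau(x)$ with $|x-\bar x_t|\lesssim\delta$. By (2.3), it differs from $R_t(\bar x_t)$ by
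$$\tilde O\big(1+(T\delta)^{1/2}+(mT^{-1/2})^{1/2}\big)=\tilde O(\sqrt r).$$
If $k=-1$, then $r=\sqrt T$ and (2.9) is the bound $|R_t(\bar x_t)|\lesssim T^{1/4}$. □

### The influence of one group

Let $\varphi_i$ be the density of $\Gamma_i$ and $P_i$ the law of $\eta_i$. Given $Z_i$, the list $\eta_i$ has the following density with respect to $P_i$:
$$q_i(Z_i,\eta)=\frac{\varphi_i(Z_i-\alpha_i(\eta))}{\int\varphi_i(Z_i-\alpha_i(\tilde\eta))P_i(d\tilde\eta)}\le C\exp(C|Z_i|).\tag{2.10}$$
The inequality holds because $\alpha_i$ is bounded. Draw $\eta_i'$ from this conditional law, conditionally independently of everything else. The triples $(\eta_i,\Gamma_i,\eta_i')$ are independent, and $\eta_i'$ has law $P_i$. Let $\mathcal F_t$ be generated by the triples with $i\le t$.

Let $u_{it}^k(\eta)$ be the contribution of group $i$ to $U_t^k(X)$ when its list is $\eta$ and the path $X$ is held fixed. That is, in $U_t^k(X)$ replace each $\hat R_\tau^\delta$ by $1_{\{i\le\tau\}}\rho_i^\delta$, with $\rho_i$ computed from $\eta$. Put $u_{it}=(1-s)u_{it}^{l-1}+su_{it}^l$. From now on $\Delta$ denotes the increment from $t-1$ to $t$.

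**LEMMA 2.3** *For every $i$, and for $\eta=\eta_i$ or $\eta=\eta_i'$, typically*
$$\sum_{T<t\le2T}|\Delta u_{it}(\eta)|^2\lesssim2^{l(1+\gamma)}/T.$$

PROOF By convexity it suffices to treat $u^k$ for $k\in\{l-1,l\}$, $k\ge0$. In this proof $N,m,\delta$ refer to level $k$, and $\tau_a=T+am$. By linear interpolation, the sum equals
$$\frac NT\sum_{a=0}^{N-1}\big|u^k_{i,\tau_{a+1}}-u^k_{i,\tau_a}\big|^2.\tag{2.11}$$
Since $|u^k|\le C$ and $N\le2^l$, this settles the case $\gamma=1$.

Under Assumption 1.4 we must show that the sum over $a$ is $\lesssim\sqrt N$. Put $v_a=X_{\tau_a}/\tau_a$. With at most two exceptions, the nonzero differences in (2.11) have the form
$$\rho_i^\delta(v_a)-\rho_i^\delta(v_{a-1}),\qquad a\ge1,\quad\tau_{a-1}\ge i.$$
By (2.8), the Lipschitz part of $\rho_i$ contributes $\tilde O(N\delta^2)=\tilde O(1)$. For each $\xi$ we have $g=\nabla f_+-\nabla f_-$ Lebesgue almost everywhere. It is thus enough to treat, in place of $\rho_i$, the gradient $\phi$ of a convex $K$-Lipschitz function determined by $\mathcal F_i$.

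Let $F(v)=\int\phi(\sigma(v)+\delta b)\chi(b)\,db$. This function is bounded and Lipschitz. Almost everywhere on $B_0$ we have $\nabla F=A_1A_2$, where $A_1$ is the Hessian of the mollified convex function and $A_2=\nabla\sigma$. Both matrices are symmetric and positive semidefinite, with operator norms at most $C/\delta$ and $C$. In the Frobenius norm,
$$\|\nabla F\|^2\le\frac C\delta\|A_1^{1/2}A_2^{1/2}\|^2=\frac C\delta\operatorname{tr}(A_1A_2)=\frac C\delta\operatorname{div}F.$$
Define $\mu(dv)=\delta^{2-n}\|\nabla F(v)\|^21_{B_0}(v)\,dv$. Integrating the divergence along coordinate lines in the convex set $B(v,d)\cap B_0$ gives
$$\mu(B(v,d))\le C(d/\delta)^{n-1}\qquad(v\in R^n,\ d>0).\tag{2.12}$$

By Jensen's inequality, $\|\nabla\phi^\delta(v)\|^2\le C\delta^{-2}\mu(B(v,\delta))$ whenever $B(v,\delta)\subset B_0$. In view of (2.8), there is a deterministic $L\lesssim1$ such that typically
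$$|\phi^\delta(v_a)-\phi^\delta(v_{a-1})|^2\lesssim\zeta_a:=\mu\big(B(Y_{\tau_a}/\tau_a,L\delta)\big).$$
By (2.12), $\zeta_a\lesssim1$ always.

From here on consider only indices with $\tau_a\ge i$, and let $b<a$ be two of them. Given $\mathcal F_{\tau_b}$, the vector $Y_{\tau_a}/\tau_a$ is the sum of a Gaussian vector and a vector independent of it. The covariance of the Gaussian vector is comparable to $d^2I$, where $d=\delta\sqrt{a-b}$. Partition $R^n$ into cubes of side $d$ and use (2.12). This shows that every translate of the Gaussian density has $\mu$-integral at most $Cd^{-n}(d/\delta)^{n-1}$. By Fubini's theorem,
$$E[\zeta_a\mid\mathcal F_{\tau_b}]\le C(L\delta)^nd^{-n}(d/\delta)^{n-1}\lesssim(a-b)^{-1/2}.$$

Hence $E[\sum_{a\ge b}\zeta_a\mid\mathcal F_{\tau_b}]\le A$ for a deterministic $A\lesssim\sqrt N$. Expand the $p$-th power of $\sum_a\zeta_a$ over ordered indices and condition successively. This gives $E(\sum_a\zeta_a)^p\le p!A^p$, so that $E\exp(\sum_a\zeta_a/2A)\le2$. Thus typically $\sum_a\zeta_a\lesssim\sqrt N$. □

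In the next two lemmas all paths are restricted to $T_0<t\le2^J$. The constants do not depend on $J$.

**LEMMA 2.4** *If $j<J$ and $l\le l_j$, then*
$$E\max_{T<t\le2T}\big|E[\Theta_t\mid X]\big|\lesssim T^\kappa.$$

PROOF Here $N=2^l\le T^\theta$. Put $w_{it}=u_{it}^l-u_{it}^{l-1}$. Typically $\Theta_t=\sum_iw_{it}(\eta_i)$ throughout the block. Both sides are bounded by $CT$, so it suffices to treat the sum.

*Step 1: an identity.* For fixed lists $(\eta_t)$, the relations $Z_t=\Delta X_t-\Delta U_t(X)$ define a bijection between the paths $X$ and $Z$. Each coordinate is translated by a function of the earlier ones, so Lebesgue measure is preserved. Thus $((\eta_t),\eta_i',X)$ has the density
$$p=q_i(Z_i,\eta_i')\prod_t\varphi_t\big(Z_t-\alpha_t(\eta_t)\big)$$
with respect to the product of the $P_t$, a second copy of $P_i$, and Lebesgue measure.

Exchange $\eta_i$ and $\eta_i'$ while keeping $X$ fixed. Let $p'$ be the new value of the density, and $D_t$ the change in $U_t(X)$. The vector $D_t$ is $\mathcal F_{t-1}$-measurable and vanishes for $t\le i$. In particular $Z_i$ is unchanged. By (2.10), the factor $q_i(Z_i,\eta_i')\varphi_i(Z_i-\alpha_i(\eta_i))$ is unchanged too. Therefore
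$$\Lambda_i:=\frac{p'}p=\exp\Big(\sum_t\Gamma_t\cdot\Sigma_t^{-1}\Delta D_t-\tfrac12Q_i\Big),\qquad Q_i=\sum_t\Delta D_t\cdot\Sigma_t^{-1}\Delta D_t.$$

Put $\beta_i=(1-\Lambda_i)/(1+\Lambda_i)$. If a bounded function $\psi$ changes sign under the exchange, then
$$\int\psi p=\tfrac12\int\psi(p-p')=\tfrac12\int\psi\beta_i(p+p')=\int\psi\beta_ip.$$
Take for $\psi$ the product of $w_{it}(\eta_i)-w_{it}(\eta_i')$ and a bounded function of $X$. Summing over $i$ gives
$$E\Big[\sum_iw_{it}(\eta_i)\Bigm|X\Big]=E\Big[\sum_i\beta_i\big(w_{it}(\eta_i)-w_{it}(\eta_i')\big)+\sum_i\bar w_{it}\Bigm|X\Big],\tag{2.13}$$
where $\bar w_{it}=\int w_{it}(\eta)q_i(Z_i,\eta)P_i(d\eta)$. Both sums on the right are bounded by $CT$. By Jensen's inequality, it remains to show that both are typically $\tilde O(T^\kappa)$ throughout the block.

*Step 2: the size of $\beta_i$.* Let $\sqrt T<i\le2T$. Every block containing a time $\ge i$ has length at least $\sqrt T/2$. The exceptional probabilities attached to all these blocks therefore add up to less than any power of $1/T$.

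The exchanged sequence of lists has the same law as the original one. So typically no term with $\tau\ge i$ is discarded for either sequence, while terms with $\tau<i$ are unaffected by the exchange. Then $D_t=u_{it}(\eta_i')-u_{it}(\eta_i)$ for all $t$. Summing Lemma 2.3 over these blocks shows that typically
$$Q_i\lesssim N^{1+\gamma}/i.$$
For deterministic $a,q>0$, the exponential martingale inequality gives
$$\Pr\Big\{\Big|\sum_t\Gamma_t\cdot\Sigma_t^{-1}\Delta D_t\Big|>a\sqrt q,\ Q_i\le q\Big\}\le2\exp(-a^2/2).$$
Take $a=\log T$, and note that $|\beta_i|\le\min(1,|\log\Lambda_i|)$. It follows that typically $|\beta_i|\lesssim\lambda_i$ for all $i\le2T$, where
$$\lambda_i=1\quad(1\le i\le\sqrt T),\qquad\lambda_i=\min\{1,(N^{1+\gamma}/i)^{1/2}\}\quad(i>\sqrt T).$$

*Step 3: the first sum.* We have $w_{it}=0$ for $i\ge t$. If $i\le t-4m$, then $l\ge1$ and $w_{it}$ is a difference of two averages of values of $\rho_i$. For the remaining indices we use $\rho_i(x^*)=0$. By (2.8), there is a deterministic $L\lesssim1$ such that typically
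$$|w_{it}(\eta_i)|\le\Omega_i(\bar x_t,L\delta)+2\cdot1_{\{i>t-4m\}}\,\Omega_i(x^*,LT^{-1/2}).$$
The same holds for $\eta_i'$, with $\Omega_i$ computed from $\eta_i'$. Apply Lemma A.1(a) to each of the two sequences. The first sum in (2.13) is then typically
$$\tilde O\Big(1+\delta\sum_{i\le t}\lambda_i+T^{-1/2}\sum_{t-4m<i\le t}\lambda_i\Big).$$
The $\lambda_i$ are nonincreasing, so the last sum is at most $4m/t$ times the preceding one. Also $\sum_{i\le t}\lambda_i\le C(N^{1+\gamma}T)^{1/2}$ and $mT^{-3/2}\le\delta=(NT)^{-1/2}$. The bound is therefore $\tilde O(N^{\gamma/2})$, which is $\tilde O(T^\kappa)$ by (2.4).

*Step 4: the second sum.* Let $\bar\rho_i(x)=E[\rho_i(x)\mid Z_i]$, computed with the density $q_i$. These functions are independent and centered, and they vanish at $x^*$. By (1.1) and (2.10), $\bar\rho_i$ has Lipschitz constant $C\exp(C|Z_i|)$. Each moment of this constant is bounded uniformly in $i$.

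By the Marcinkiewicz–Zygmund inequality, the $L^k$ norm of $\sum_{i\le\tau}\bar\rho_i(x)$ is at most $C_k\sqrt T|x-x^*|$ for every $k\ge2$ and $\tau\le2T$. The Lipschitz constants typically add up to at most $T^2$. Markov's inequality on a $T^{-2}$-net thus shows that typically
$$\Big|\sum_{i\le\tau}\bar\rho_i(x)\Big|\le C\big(1+T^{3/5}|x-x^*|\big)\qquad(\tau\le2T,\ x\in V).$$
By (2.8), $\sum_i\bar w_{it}$ is typically a difference of averages of such sums at points with $|x-x^*|\lesssim T^{-1/2}$. It is therefore $\tilde O(T^{1/10})$. □

**LEMMA 2.5** *There are constants $c,C$ such that, for every $J$, the laws of $X^{J,1}$ and $Y$ have a coupling whose mean distance is at most $C$ in the norm*
$$\|z\|_*=\max_{j_0\le j<J}\ \max_{2^j<t\le2^{j+1}}\frac{|z_t|}{j^c2^{\kappa j}}.$$

PROOF Fix $l$, and let $r_j$ be the value of $r$ in block $j$. By (2.9) and Lemma 2.4, there is $c_2\ge0$ such that, in each block with $l_j\ge l$,
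$$E\max_t|\Theta_t|\le Cj^{c_2}\sqrt{r_j},\qquad E\max_t\big|E[\Theta_t\mid X]\big|\le Cj^{c_2}2^{\kappa j}.$$
The other blocks form an initial segment, on which $\Theta$ and $\dot X=\partial X/\partial s$ both vanish.

Differentiate (2.7) and use (2.5). For $t$ in block $j$,
$$|\dot X_t-\Theta_t|\le Cj^{c_1}r_j^{-1/2}\max_{\tau<t}|\dot X_\tau|.\tag{2.14}$$
The constants in (2.14) do not depend on $j_0$, and $r_j\ge2^{j/4}$. We choose $j_0$ so that the coefficient is at most $1/2$.

The weights $b_t=j^{c_2+2}\sqrt{r_j}$ are nondecreasing, and $A=\max_t|\Theta_t|/b_t$ satisfies $EA\le C$. Induction in (2.14) gives $|\dot X_t|\le2Ab_t$. Substituting back,
$$|\dot X_t-\Theta_t|\le Cj^{c_1+c_2+2}A.$$
Take $c=c_2+3$. Since $l_j\ge l$ implies $j\ge l$,
$$E\big\|E[\dot X\mid X]\big\|_*\le C\sum_{j\ge\max(l,j_0)}j^{-3}\le C(1+l)^{-2}.$$

Now let $F$ be smooth and 1-Lipschitz for $\|\cdot\|_*$. Since $\dot X$ is bounded for fixed $J$,
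$$\Big|\frac d{ds}EF(X)\Big|=\big|E\{\nabla F(X)\cdot E[\dot X\mid X]\}\big|\le C(1+l)^{-2}.$$
Integrate over $s$, sum over $l=0,\dots,J$, and apply (K). □

PROOF OF THEOREM 1.5 For $l\ge J$, the processes $X^{l,1}$ all agree up to time $2^J$. They therefore define a process $X^\infty$ for all $t>T_0$. On the finest grid, $\sqrt r\le2T^\kappa$ by (2.4). Lemma 2.1 and (2.9) show that almost surely, for every sequence in the theorem,
$$tv^\nu=X_t^\infty+\tilde O(T^\kappa),\qquad t=\lfloor\nu/5\rfloor.\tag{2.15}$$

On each finite set of coordinates, the couplings of Lemma 2.5 have fixed marginals and hence are tight. A diagonal subsequence and Kolmogorov's extension theorem give a coupling of the two infinite sequences. The bound of Lemma 2.5 passes to the limit by lower semicontinuity and monotone convergence. By (T), there is a process $\tilde Y$ with the law of $Y$ such that
$$X_t^\infty=\tilde Y_t+\tilde O(T^\kappa)\quad a.s.$$

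Next apply (Z) to the increments of $M$ in dyadic blocks, and fill in with Brownian bridges. Together with the first assertion of Lemma 2.1, this couples the law of $Y$ with that of a Brownian motion of covariance $\Sigma$. Using (T) once more, we obtain $W$ with $5\tilde Y_t=W(5t)+\tilde O(1)$ almost surely.

Finally, $(\nu-5t)v^\nu$ is bounded and $W(\nu)-W(5t)=\tilde O(1)$ almost surely. Hence (2.15) gives (1.2). Relation (1.3) follows because $x^\nu=\sigma(v^\nu)$ and $\sigma$ is Lipschitz. □

## 3 OPTIMALITY OF THE EXPONENTS

Both examples have $n=1$, $S=R$, $x^*=0$, and $\sigma(v)=v$ near $0$. We let $x^\nu$ be any measurable choice of stationary points, and put $y_t=tx^t$, where $t$ now counts single observations. In both examples $x^\nu\to0$ almost surely. The Brownian motion $W$ has variance parameter $\Sigma$, and its joint law with the observations is arbitrary.

**THEOREM 3.1** *Let $f_0(x,\xi)=\frac12|x-\xi|$ with $\xi$ uniform on $(-\frac12,\frac12)$. Assumptions 1.1–1.4 hold, and there is no coupling for which*
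$$x^\nu-W(\nu)/\nu=o(\nu^{-7/8})\quad a.s.$$

PROOF Here $x^t$ is a sample median, $\Sigma=1/4$ and $M_t=\frac12\sum_{i\le t}\operatorname{sgn}\xi_i$. The assumptions are immediate.

Suppose such a coupling exists. Choose $\varepsilon_T\ge T^{1/16}$ with $\varepsilon_T=o(T^{1/8})$ and
$$\Pr\Big\{\max_{T<t\le2T}|y_t-W(t)|\le\varepsilon_T\Big\}\to1.\tag{3.1}$$
Then choose $r=r_T$ with $\varepsilon_T^2=o(r)$ and $r=o(T^{1/4})$. We compare the times spent on the two sides of the origin, by means of
$$\Phi(z)=\sum_{T<t\le2T}\psi(z_t),\qquad\psi(a)=\operatorname{sgn}(a)1_{\{|a|\le r\}}.$$
The smallness of such odd sums for a random walk is classical; see Dobrushin (1955).

Let $p_k$ be the density of $W(k)$, or the probability function of $M_k$ on its lattice $\mathbb Z+k/2$. In both cases
$$p_k(a)\le Ck^{-1/2},\qquad p_k(a)=(2/\pi k)^{1/2}+O\big((1+a^2)k^{-3/2}\big).\tag{3.2}$$
The function $\psi$ is odd and the lattices are symmetric. So, starting from a state in $[-r,r]$, the mean of $\psi$ after $k$ further steps is $O(\min(1,r^3k^{-3/2}))$. These bounds add up to $O(r^2)$, and the expected number of visits to $[-r,r]$ is $O(r\sqrt T)$. Hence
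$$E\Phi(W)^2+E\Phi(M)^2\le Cr^3\sqrt T=o(rT).\tag{3.3}$$

On the event in (3.1), $\psi(y_t)=\psi(W(t))$ unless $W(t)$ is within $\varepsilon_T$ of $0$ or $\pm r$. The expected number of such times is $O(\varepsilon_T\sqrt T)$. Therefore
$$\Phi(y)/\sqrt{rT}\to0\quad\text{in probability.}\tag{3.4}$$

We now compute $\Phi(y)$ from the data. Let $N_t^\pm$ count the $i\le t$ with $0<\pm\xi_i\le r/t$. The number of observations not exceeding $r/t$ is $t/2-M_t+N_t^+$, and there are similar formulas at $0$ and $-r/t$. Thus, unless $M_t\in\{0,N_t^+,-N_t^-\}$,
$$\psi(y_t)=1_{\{0<M_t<N_t^+\}}-1_{\{-N_t^-<M_t<0\}}.\tag{3.5}$$
Let $\mathcal E$ be generated by the indices and values of those $\xi_i$, $i\le2T$, that lie in $[-r/T,r/T]$. There are at most $10r$ of them, except on an event of probability at most $\exp(-r/C)$. This event can be ignored in the moment estimates below, since all quantities are bounded by a power of $T$. Given $\mathcal E$, the other signs are independent and symmetric.

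By (3.2), $\Pr\{M_t=a\mid\mathcal E\}=(2/\pi t)^{1/2}+O(r^2T^{-3/2})$ for lattice points $|a|\le10r$. So (3.5) gives
$$E[\Phi(y)\mid\mathcal E]=\sum_{T<t\le2T}(2/\pi t)^{1/2}(N_t^+-N_t^-)+O(\sqrt T).$$
The sum has the form $\sum_ic_i(|\xi_i|)\operatorname{sgn}\xi_i$. Its coefficients are at least $\sqrt T/C$ when $i\le T$ and $|\xi_i|\le r/2T$. The number of such indices is binomial with mean $r$. Khintchine's inequality, conditionally on the $|\xi_i|$, yields
$$E|\Phi(y)|\ge\sqrt{rT}/C\quad\text{for large }T.\tag{3.6}$$

By (3.5) again, $\psi(y_t)\ne\psi(M_t)$ only if $M_t$ belongs to an $\mathcal E$-measurable set $I_t$ of at most $|N_t^+-r|+|N_t^--r|+C$ lattice points. In particular $E|I_t|^2\le Cr$. For $t\le t'$, (3.2) gives
$$\Pr\{M_t\in I_t,\ M_{t'}\in I_{t'}\mid\mathcal E\}\le\frac{C|I_t||I_{t'}|}{\sqrt T\sqrt{1+(t'-t-10r)_+}}.$$
Summing and using (3.3), we obtain $E\Phi(y)^2\le CrT$. The convergence in (3.4) therefore holds in mean, which contradicts (3.6). □

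**THEOREM 3.2** *There is a problem with $\sigma(v)=v$ near $0$ that satisfies Assumptions 1.1–1.3, and for which no coupling and no $\varepsilon>0$ give*
$$x^\nu-W(\nu)/\nu=O(\nu^{-5/6-\varepsilon})\quad a.s.$$

PROOF Put $e_k=2^{-k!}$ and $p_k=e_k/k^2$. Let $\xi=(\alpha,\zeta,\iota)$ have independent components. Here $\alpha$ and $\zeta$ are symmetric signs, $\iota=k\ge1$ with probability $p_k$, and $\iota=0$ otherwise. Define
$$f_0(x,\xi)=\tfrac12x^2-\alpha x+\zeta e_\iota\cos(x/e_\iota),$$
omitting the last term when $\iota=0$. On $V=(-1,1)$ this function is 3-Lipschitz, and
$$E\omega(x,d,\xi)\le2d\Big(1+\sum_kp_k/e_k\Big)\le Cd.$$
Also $G(x)=x$ and $\Sigma=1$, so Assumptions 1.1–1.3 hold. With $M_t=\sum_{i\le t}\alpha_i$ and $A_k(t)=\sum_{i\le t}\zeta_i1_{\{\iota_i=k\}}$, stationarity reads
$$y_t=M_t+\sum_kA_k(t)\sin\big(y_t/(te_k)\big).\tag{3.7}$$

Fix $0<a<1/3$ and let $k\to\infty$. Put
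$$T=\lceil e_k^{-1/(1-a)}\rceil,\qquad r=Te_k\sim T^a,\qquad b=\sqrt{Tp_k}=\sqrt r/k.$$
Both $k$ and $1/e_{k-1}$ are $T^{o(1)}$. With probability tending to one, no index larger than $k$ occurs among the first $2T$ observations. The estimates that follow are uniform in $T<t\le2T$.

By Doob's inequality, $\sum_{k'}|A_{k'}(t)|$ and $y_t$ are $O_P(\sqrt T)$, and $A_k(t)=O_P(b)$. The terms of (3.7) with index below $k$ thus add up to $O_P(1/e_{k-1})$, and $y_t-M_t=O_P(b)$. Put $\vartheta_t=M_t/(te_k)$. Since $b^2\le r$,
$$y_t=M_t+A_k(t)\sin\vartheta_t+O_P(T^{o(1)}).$$
Let $\Phi(z)=\sum_{T<t\le2T}\cos(z_t/(te_k))$. Taylor's formula gives
$$\Phi(y)=\Phi(M)-\sum_t\frac{A_k(t)}{2te_k}+\sum_t\frac{A_k(t)}{2te_k}\cos2\vartheta_t+O_P(T^{1+o(1)}/r).\tag{3.8}$$

At frequencies between $1/(2r)$ and $2/r$, an increment of $M$ or $W$ over $u$ steps has a characteristic function of modulus at most $\exp(-u/(Cr^2))$. Expanding the square and using the independence of increments, we get
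$$E\Big|\sum_t\lambda_t\cos\big(qz_t/(te_k)\big)\Big|^2\le CTr^2\max_t\lambda_t^2$$
for $z=M$ or $W$, for $q=1,2$, and for deterministic $\lambda_t$. Since $A_k$ is independent of $M$, it follows that $\Phi(M)$, $\Phi(W)$ and the last sum in (3.8) are $O_P(r\sqrt T)$. This is $o_P(Tb/r)$ because $a<1/3$. The error term in (3.8) is also $o_P(Tb/r)$.

The remaining sum can be written as $\sum_ic_i\zeta_i1_{\{\iota_i=k\}}$. Here $0\le c_i\le T/r$, and $c_i\ge T/(4r)$ for $i\le T$. Its standard deviation is comparable to $Tb/r$, and since $b\to\infty$ it is asymptotically normal by Lindeberg's theorem. Hence $\Phi(y)-\Phi(W)$ is not $o_P(Tb/r)$. On the other hand,
$$|\Phi(y)-\Phi(W)|\le\frac Tr\max_{T<t\le2T}|y_t-W(t)|.$$
So the maximum is not $o_P(b)$, where $b=T^{a/2-o(1)}$. Taking $a$ close to $1/3$ proves the theorem. □

**REMARK 3.3** These results determine the powers of $\nu$ for the two classes of integrands. The best power of $\log\nu$ is left open, and individual smoother problems admit faster rates.

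## 4 LAGRANGE MULTIPLIERS

Let $S$ be given by finitely many equations $f_k(x)=0$ and inequalities $f_k(x)\le0$, $k\ge1$. Suppose the $f_k$ are $C^2$ and the gradients of those active at $x^*$ are linearly independent. For small $v$ there is then a unique multiplier vector $\pi(v)$, satisfying the usual sign and complementarity conditions, with
$$v=G(\sigma(v))+\sum_k\pi_k(v)\nabla f_k(\sigma(v)).\tag{4.1}$$

**COROLLARY 4.1** *Suppose in addition that Assumptions 1.1–1.3 hold, and let $\kappa,c,W$ be as in Theorem 1.5. Almost surely, every sequence $(x^\nu,\pi^\nu)$ of Karush–Kuhn–Tucker pairs of the sample problems with $x^\nu\to x^*$ satisfies*
$$(x^\nu,\pi^\nu)=(\sigma,\pi)\big(W(\nu)/\nu\big)+O(\nu^{\kappa-1}\log^c\nu).$$

PROOF The multipliers of constraints inactive at $x^*$ vanish near $x^*$. The matrix of the remaining gradients has a left inverse that is Lipschitz near $x^*$. By (4.1), $\pi$ is therefore Lipschitz near $0$. Taking $v_S^\nu=\sum_k\pi_k^\nu\nabla f_k(x^\nu)$, we have $(x^\nu,\pi^\nu)=(\sigma,\pi)(v^\nu)$ for large $\nu$. Now apply (1.2). □

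## APPENDIX

We prove the uniform estimates used in Section 2. The argument is a standard covering argument of the kind used by Bahadur (1966) and Huber (1967).

**LEMMA A.1** *Let $(\phi_i,\Omega_i)$, $i\le CT$, be independent pairs, where $\phi_i:V\to R^n$ is a centered random function. Suppose that $\Omega_i(x,d)$ bounds the oscillation of $\phi_i$ on $V\cap B(x,d)$, is nondecreasing under inclusion of the balls $B(x,d)$, and satisfies*
$$0\le\Omega_i\le C,\qquad E\Omega_i(x,d)\le Cd.$$
*Then each of the following holds typically.*

(a) *For given deterministic $\lambda_i\in[0,1]$, and all $x\in V$ and $d>0$,*
$$\sum_i\lambda_i\Omega_i(x,d)\lesssim1+d\sum_i\lambda_i.$$

(b) *For all integers $a<b$ and all $x,x'\in V$,*
$$\Big|\sum_{a<i\le b}\big(\phi_i(x)-\phi_i(x')\big)\Big|\lesssim1+\big((b-a)|x-x'|\big)^{1/2}.$$

(c) *If $\Omega_i(x^*,d)\le\varepsilon$ for all $i$, with $d$ and $\varepsilon$ deterministic, then the sums in* (b) *are $\lesssim1+(T\varepsilon d)^{1/2}$ for all $x,x'\in V\cap B(x^*,d)$.*

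PROOF By Bernstein's inequality, a sum of independent centered vectors, bounded by $C$ and with total variance at most $w$, is typically $\tilde O(1+\sqrt w)$. Take a $1/T$-net of $V$ with $O(T^n)$ points.

The sum in (a) has mean and variance at most $Cd\sum_i\lambda_i$. This proves (a) simultaneously for centers in the net and bounded radii that are multiples of $1/T$. Any ball of radius $d\le\operatorname{diam}V$ lies in such a ball of radius at most $d+3/T$, and $\sum_i\lambda_i/T\le C$. For larger radii, (a) follows from $\Omega_i\le C$.

Each term in (b) has variance at most $C|x-x'|$, which proves (b) on the net. Moving a point to a neighboring net point $\bar x$ changes the sum by at most $\sum_i\Omega_i(\bar x,2/T)$. This is $\tilde O(1)$ by (a).

For (c), use a net of $V\cap B(x^*,d)$ and the variance bound $E\Omega_i(x^*,d)^2\le C\varepsilon d$. □

For $\phi_i=h(\cdot,\xi_i)$, one may take $\Omega_i(x,d)=\omega(x,d,\xi_i)+C\min(d,1)$. The same choice with $\xi_t^\circ$ serves for $H_t^\circ$, because $P_j^\circ\le2P$.
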